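# A note on the information lost by monotone estimates in quantal bioassay

Claude

*Autonomous unpublished manuscript*

**Abstract**

The response rates of a bioassay can be made monotone by sorting them or by pooling adjacent violators. We determine when the result is asymptotically sufficient, in the sense that the conditional law of the data given the estimate becomes free of the dose response curve in total variation. The curve is Hölder smooth of order $s\ge1$, stays away from 0 and 1, and has slopes bounded away from 0. The $n$ subjects are allocated in groups of size $m\asymp n^\mu$ to an equidistant grid with at least $\sqrt m$ levels per agent. For one agent the pooled estimate, which is the nonparametric maximum likelihood estimate, is asymptotically sufficient if and only if $s>7/4$. For $d$ agents the coordinatewise sorted estimate is asymptotically sufficient if and only if $\mu>(d+2)/(2s+d)$. For one agent we also find the exact conditions under which either estimate retains the optimal rate exponents for estimating effective doses and for testing goodness of fit. In particular, tests based on the maximum likelihood estimate can attain the optimal exponent if and only if $s\ge5/4$.

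AMS Subject Classification: 62B05, 62G08, 62G10, 62P10

Keywords and Phrases: Binary response model, effective dose level, monotone rearrangement, isotonic regression, asymptotic sufficiency, minimax testing

## 1 Introduction

In a quantal bioassay a subject receives a combination $x\in[0,1]^d$ of $d$ agents and reacts with a probability $p(x)$ which increases with each dose. If every agent is used at $N$ levels and $m$ subjects are treated at each combination, there are $n=mN^d$ subjects, and the data are the independent counts

$$S_j\sim Bin(m,p(x_j)),\qquad x_j=j/N,\quad j\in\{1,\dots,N\}^d. \tag{1.1}$$

For $d=1$ the main quantity of interest is the effective dose

$$\mathrm{ED}_\alpha=\int_0^1 I\{p(x)\le\alpha\}\,dx. \tag{1.2}$$

The observed rates $S_j/m$ need not be monotone, and two remedies are in common use. Pooling adjacent violators gives the nonparametric maximum likelihood estimate for $d=1$ [see Barlow, Bartholomew, Bremner and Brunk (1972)]. Dette, Neumeyer and Pilz (2005) instead inserted a preliminary estimate into a smoothed version of (1.2), which amounts to sorting its values. For several agents one sorts along each axis in turn [see Dette and Scheder (2006) or Chernozhukov, Fernández-Val and Galichon (2009)].

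Both operations discard part of the data. For $d=1$ sorting even discards the record of which dose produced which count. The usual justification is a limit theorem for one particular statistic. Results of this type were given for pooling by Kiefer and Wolfowitz (1976), Mammen (1991) and Groeneboom, Jongbloed and Witte (2010). Dette, Neumeyer and Pilz (2005) proved that their estimate and one based on pooling are first order equivalent, and their simulations favoured neither. Further limit laws for sorted estimates are due to Anevski and Fougères (2019) and Dette, Kroll and Volgushev (2026). Rigollet and Weed (2019) and Durot and Mukherjee (2024) obtained minimax rates for monotone regression from unlabelled responses, without smoothness assumptions.

In this note we ask whether the monotone version of the observed rates can replace the data for *every* purpose. For smooth parametric models this is the asymptotic sufficiency of the maximum likelihood estimate [see Le Cam (1956, 1974)]. Barber and Janson (2022) turned that property into a resampling method by conditioning on a randomly perturbed estimate, and Zhu and Barber (2023) extended the method to constrained estimates. Here the parameter is infinite dimensional and the estimate is not perturbed.

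Suppose that $p$ has smoothness $s\ge 1$, stays away from 0 and 1 and has slopes bounded away from 0, and that $m\asymp n^\mu$ with $m\le N^2$. For one agent our results are summarized in the following table, in which every condition is necessary and sufficient.

| The monotone estimate | Pooling | Sorting |
|---|---|---|
| retains the exponent $s/(2s+1)$ for effective doses | always | $\mu\ge 2/(2s+1)$ |
| retains the exponent $2s/(4s+1)$ for goodness of fit | $s\ge5/4$ | $\mu\ge4/(4s+1)$ |
| is asymptotically sufficient | $s>7/4$ | $\mu>3/(2s+1)$ |

Sufficiency is treated in Section 2, for sorting in every dimension, together with its consequences for posterior distributions and conditional tests. The first two rows are the subject of Section 3. The proofs are collected in an appendix.

## 2 Sufficiency of monotone estimates

Fix $s\ge1$, put $r=\lceil s\rceil-1$, and let $L$ be a sufficiently large constant (depending on $s$ and $d$). Let $\mathcal P_s$ be the class of functions $p:[0,1]^d\to[1/L,1-1/L]$ with the following properties. The derivatives up to order $r$ are bounded by $L$, those of order $r$ are Hölder continuous with exponent $s-r$ and constant $L$, and the difference quotients of $p$ along every axis are at least $1/L$. For the design we assume

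$$m\asymp n^\mu\ \text{ for some }\mu\ge0,\qquad m\le N^2. \tag{2.1}$$

The second condition marks the range in which monotonization matters. If $m$ is much larger than $N^2\log n$, the rates are already monotone with probability tending to one.

We write $T=\mathcal MS$ for the monotonized counts and consider two cases, each with a *resolution* $w$.

* **Sorting** ($d\ge1$). All lines of the array parallel to the first axis are sorted increasingly, then all lines parallel to the second axis, and so on. Here $w=m^{-1/2}$.
* **Pooling** ($d=1$). The vector $\mathcal MS$ is the isotonic regression of $S$. Here $w=n^{-1/3}$.

For $d=1$ the sorted vector is equivalent to the curve $\alpha\mapsto N^{-1}\sum_jI\{S_j/m\le\alpha\}$. This is the unsmoothed estimate of Dette, Neumeyer and Pilz (2005), with the observed rates in place of their local linear estimate.

Following Le Cam (1974), the loss of information is measured by the insufficiency

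$$\mathcal I_n=\inf_K\ \sup_{p\in\mathcal P_s}E_p\big\|P_p(S\in\cdot\mid T)-K(\cdot\mid T)\big\|. \tag{2.2}$$

Here $\|\cdot\|$ is the total variation distance, with values in $[0,1]$, and $K(\cdot\mid t)$ is a distribution on $\{y:\mathcal My=t\}$ which does not depend on $p$. We call $T$ *asymptotically sufficient* if $\mathcal I_n\to0$.

The size of $\mathcal I_n$ can be guessed as follows. Write $\langle f,y\rangle=\sum_jf(x_j)y_j$. If the logit of $p$ is changed by $\delta$, the conditional law given $T$ is tilted by $\exp\langle\delta,S-T\rangle$. Monotonization moves responses over distances of order $w$, so this exponent should have a variance of order $nw^2\|\nabla\delta\|_2^2$. The gradient of the curve can only be estimated with an error of order $n^{-(s-1)/(2s+d)}$, which suggests the critical quantity

$$\rho_n=w^2\,n^{(d+2)/(2s+d)}. \tag{2.3}$$

A proof requires an accurate estimate of $p$ which uses nothing but $T$. We say that an event is *overwhelming* if its complement has probability $O(n^{-A})$ for every $A$, uniformly in $p\in\mathcal P_s$ and in any other index involved.

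**Lemma 2.1.** *Assume (2.1), and let $h\to0$ with $h\ge n^\varepsilon w$ for some $\varepsilon>0$. In both cases there is an estimate $\hat p$, computed from $T$, such that for every $x\in[0,1]^d$ the event*

$$|\hat p(x)-p(x)|\le C\Big(h^s+\frac{\log n}{\sqrt{nh^d}}\Big)$$

*is overwhelming.*

**Theorem 2.2.** *Assume (2.1), and consider sorting with $d\ge1$ or pooling with $d=1$. There are constants $c,C>0$ such that the following holds for large $n$.*

*(a) If $\rho_n\to0$, then $\mathcal I_n\le C(\log n)^3\sqrt{\rho_n}$.*

*(b) In all cases $\mathcal I_n\ge1-\exp\big(-c\min\{\rho_n,n^{d/(2s+d)}\}\big)$.*

*Consequently the pooled estimate is asymptotically sufficient if and only if $s>7/4$, and the sorted estimate is asymptotically sufficient if and only if $\mu>(d+2)/(2s+d)$. Strictly below these thresholds $\mathcal I_n\to1$.*

**Corollary 2.3.** *Let the assumptions of Theorem 2.2 be satisfied.*

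*(a) If $\rho_n\to0$, the posterior distributions given the data and given the monotone estimate satisfy $E\|\Pi(\cdot\mid S)-\Pi(\cdot\mid T)\|\to0$, uniformly over all priors $\Pi$ on $\mathcal P_s$. If $\rho_n\to\infty$, there are priors for which this quantity tends to 1. The expectation refers to the marginal law of $S$.*

*(b) If $\rho_n\to0$, artificial data sets $S^1,\dots,S^B$ can be generated from $T$ such that*

$$P_p\Big(\frac{1+\#\{b:\phi(S^b)\ge\phi(S)\}}{B+1}\le\gamma\Big)\le\gamma+o(1),$$

*uniformly in $p\in\mathcal P_s$, $B$, $\gamma\in[0,1]$ and the test statistic $\phi$.*

**Remark 2.4.** For twice differentiable curves and one agent, the pooled estimate is asymptotically sufficient for every design satisfying (2.1), while the sorted estimate requires $\mu>3/5$. The two operations are therefore ordered by the conditions under which they keep all information. On the other hand, for any $\mu>0$ the dose labels are asymptotically superfluous if the curve is smooth enough.

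**Remark 2.5.** If $\mathcal I_n\to0$, any procedure may be applied to a draw from $K(\cdot\mid T)$ instead of $S$, and its joint law with $T$ changes by $o(1)$. In particular the experiments generated by $S$ and by $T$ are asymptotically equivalent in Le Cam's distance. Equivalence is a weaker property, because it allows artificial data whose monotone estimate differs from $T$. Theorem 2.2(b) makes no assertion about that weaker property.

## 3 Effective doses and goodness of fit

A statistic which is not sufficient may still give optimal rates in particular problems. In this section $d=1$, condition (2.1) holds, and $\mu>0$ in the case of sorting.

For a statistic $V$ let $\beta_{\rm est}(V)$ be the supremum of all $\beta$ for which some estimate based on $V$ satisfies

$$\sup_{p\in\mathcal P_s}P_p\Big(\sup_\alpha|\widehat{\mathrm{ED}}_\alpha-\mathrm{ED}_\alpha|>n^{-\beta}\Big)\to0.$$

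**Theorem 3.1.** *Under the assumptions of this section $\beta_{\rm est}(S)=s/(2s+1)$. For pooling $\beta_{\rm est}(T)$ has the same value. For sorting*

$$\beta_{\rm est}(T)=\min\Big\{\frac s{2s+1},\frac{s\mu}2\Big\}.$$

Monotone estimates are also used for checking models [see Durot and Tocquet (2001)]. Fix an infinitely differentiable curve $p_0$, for instance a logit curve, which satisfies the conditions defining $\mathcal P_s$ with $L/2$ in place of $L$. Let $\beta_{\rm test}(V)$ be the supremum of all $\beta$ for which

$$H_0:p=p_0\qquad\text{and}\qquad H_1:p\in\mathcal P_s,\ \|p-p_0\|_2\ge n^{-\beta}$$

can be distinguished on the basis of $V$, with maximal error probabilities tending to 0. For unrestricted data the classical exponent is $2s/(4s+1)$ [see Ingster and Suslina (2003)].

**Theorem 3.2.** *Under the assumptions of this section $\beta_{\rm test}(S)\le2s/(4s+1)$, with equality if $m=1$ or $s\ge5/4$.*

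*(a) For sorting, $\beta_{\rm test}(T)=\min\{2s/(4s+1),\,s\mu/2\}$.*

*(b) For pooling, $\beta_{\rm test}(T)=2s/(4s+1)$ if $s\ge5/4$. If $1\le s<5/4$, then*

$$\frac s3\le\beta_{\rm test}(T)\le\frac{7s}{12s+6}<\frac{2s}{4s+1}. \tag{3.1}$$

The threshold $5/4$ is exact, but we do not determine the value of the exponent within the range (3.1).

**Example 3.3.** Take one subject per dose and Lipschitz curves. The full data detect departures from a logit curve with exponent $2/5$, whereas no test based on the maximum likelihood estimate has an exponent above $7/18$. For $s=2$ and sorting, the optimal exponents for estimation and for testing are retained from $\mu=2/5$ and $\mu=4/9$ on. With $m=N$ the sorted rates therefore retain both exponents, although their insufficiency tends to 1.

## 4 Appendix: proofs

Throughout, $n$ is large, $\lambda=\log n$, and $c,C$ are positive constants which do not depend on $n$ or $p$. Distances refer to the maximum norm. By (2.1),

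$$N\ge n^{1/(d+2)},\qquad w\ge n^{-1/(d+2)},\qquad Nw\ge1.$$

We regard $S$ as a function of the $n$ independent binary responses. Suppose that a statistic depends on $k$ responses only and changes by at most $a$ if one of them is changed. By the inequality of McDiarmid (1989), its centred version has sub-Gaussian norm $\|\cdot\|_{\psi_2}\le Ca\sqrt k$. We also use that squared sub-Gaussian norms of independent centred variables add, up to a constant factor [see Vershynin (2018), Section 2.6].

### 4.1 A localization lemma

For an array $y$ on a box of indices let $y^{(0)}=y$, and let $y^{(a)}$ be the array after the lines in directions $1,\dots,a$ have been monotonized. Let $D^a_j(y)$ be the sum of $y^{(a-1)}_i-y^{(a)}_i$ over the sites $i$ with $i_a\le j_a$ on the line through $j$ in direction $a$. For pooling this is the gap between the cumulative sum diagram and its greatest convex minorant, whose local nature is well known [see Durot and Tocquet (2003)].

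Put $b=\lceil\lambda^2Nw\rceil$ and $v=b/N\asymp\lambda^2w$, and assume $v\to0$. Split $\{1,\dots,N\}$ into runs of between $b$ and $2b$ elements. Their products partition the grid into boxes. For a box $B$ let $B^+$ be the union of $B$ and all adjacent boxes, and set $\bar D^a_j(y)=D^a_j(y|_{B^+})$ for $j\in B$. Define

$$G=\{y:\bar D^a_j(y)=D^a_j(y)\text{ for all }a,j\},$$

$$U_f(y)=\sum_{a=1}^d\ \sum_{j:\,j_a<N}\{f(x_j)-f(x_{j+e_a})\}\,\bar D^a_j(y),$$

where $e_a$ is the $a$th unit vector. Neither $G$ nor $U_f$ depends on $p$, and $U_f$ is linear in $f$.

**Lemma A.1.** *(i) The event $\{S\in G\}$ is overwhelming, and $\langle f,y-\mathcal My\rangle=U_f(y)$ for $y\in G$.*

*(ii) The statistic $U_f(S)$ depends only on responses within distance $Cv$ of the support of $f$. Changing one response changes it by at most $Cv\,\mathrm{Lip}(f)$.*

*Proof.* Both operations preserve the sum along a line, so the identity in (i) follows from summation by parts.

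Consider sorting. By Hoeffding's inequality the event $\max_j|S_j-mp(x_j)|\le\lambda\sqrt m$ is overwhelming. Sorting preserves the componentwise order, commutes with the addition of constants and fixes increasing vectors. Hence all intermediate arrays satisfy the same bound. On any line, entries at least $b$ sites apart are therefore in increasing order.

Break ties by position, and number the sites of a line by $1,\dots,N$. Entries at positions $\le j-b$ then have rank less than $j$, and entries at positions $\ge j+b$ have rank greater than $j$. Deleting an initial and a final segment of such entries changes neither the sorted value at position $j$ nor the difference of the partial sums up to $j$. Induction over $a$ shows that the versions of $y^{(a)}$ computed on $B^+$ and on the whole grid agree at all sites of $B^+$ whose first $a$ coordinates lie in the ranges of $B$. It also shows that $\bar D^a_j=D^a_j$ on $B$.

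For pooling, $D_j$ is the largest height of the cumulative sum diagram at $j$ above a chord spanning $j$. The maximum is attained by the chord of the pooled block containing $j$. Thus $S\in G$ if all pooled blocks are shorter than $b$. In a pooled block of length $k\ge b$, the sum of the first $\lfloor k/2\rfloor$ counts is at least the sum of the last $\lfloor k/2\rfloor$. For a given run of $k$ doses this has probability at most $\exp(-cmk^3/N^2)\le\exp(-c\lambda^6)$. A union bound proves (i).

For (ii), raise one count by 1. Both operations preserve order and sums, so every $y^{(a)}$ computed on $B^+$ increases by a nonnegative array of total mass at most 1. A line meets $B$ in at most $2b$ sites. Hence the absolute changes of $\bar D^a_j$, $j\in B$, sum to at most $4b$. At most $3^d$ boxes are affected, and $|f(x_j)-f(x_{j+e_a})|\le\mathrm{Lip}(f)/N$. The assertion on dependence follows from the definition. $\square$

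### 4.2 Proof of Lemma 2.1

Let $W_x$ be the weight function of the local polynomial estimate of degree $r$ at $x$, with bandwidth $h$ and product triangular kernel. Since $Nh\to\infty$, the normalized Gram matrices are uniformly positive definite. Therefore $W_x$ reproduces polynomials of degree $r$, vanishes beyond distance $h$ from $x$, and satisfies

$$\|W_x\|_\infty+h\,\mathrm{Lip}(W_x)\le C(Nh)^{-d}.$$

By Lemma A.1 the statistic $U_{W_x}/m$ depends on the $O(nh^d)$ responses within distance $2h$ of $x$. Each of them changes it by at most $C(v/h)/(nh^d)$. Let $E_q$ denote expectation under the success probabilities $q(x_j)$, truncated to $[0,1]$. Coupling the responses gives

$$\frac1m\big|E_qU_{W_x}-E_pU_{W_x}\big|\le C\,\frac vh\max_{|x_j-x|\le2h}|q(x_j)-p(x_j)|. \tag{A.1}$$

We remove the bias caused by monotonization by an iteration of the type used by Kuk (1995):

$$\hat p^{(0)}=0,\qquad \hat p^{(k+1)}(x)=\frac1m\Big\{\langle W_x,T\rangle+E_{\hat p^{(k)}}U_{W_x}\Big\}. \tag{A.2}$$

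Write $\tilde U_f=U_f(S)-E_pU_f$. If $S\in G$, then

$$\hat p^{(k+1)}(x)-p(x)=\Big\{\frac{\langle W_x,S\rangle}m-p(x)\Big\}-\frac{\tilde U_{W_x}}m+\frac{E_{\hat p^{(k)}}U_{W_x}-E_pU_{W_x}}m.$$

By Taylor's formula and McDiarmid's inequality, the first two terms are bounded by $C(h^s+\lambda/\sqrt{nh^d})$ on an overwhelming event, simultaneously at $x$ and at all doses. By (A.1) the last term is at most $C\lambda^2n^{-\varepsilon}$ times the previous maximal error at the doses. The lemma follows with $\hat p=\hat p^{(k_0)}$, $k_0=\lceil2/\varepsilon\rceil$. $\square$

Let $\bar p$ be defined in the same way, with $\langle W_x,S\rangle-U_{W_x}(S)$ in place of $\langle W_x,T\rangle$ in (A.2). Then $\bar p=\hat p$ on $G$, and $\bar p(x)$ depends only on responses within distance $2k_0h$ of $x$.

### 4.3 Proof of Theorem 2.2(a)

The quantity $\rho_n$ is of the order of a power of $n$, so it tends to 0 polynomially. This forces $s>1$, and Lemma 2.1 applies with $h\asymp n^{-1/(2s+d)}$, $1/h\in\mathbb N$.

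Divide $[0,1]^d$ into cubes of side $h$. Let $\varphi_z$ be the nodal basis for continuous piecewise Lagrange interpolation of degree $r$ in each variable, with equidistant nodes $z$. There are $O(h^{-d})$ nodes, each $\varphi_z$ is supported within distance $h$ of $z$, and $\mathrm{Lip}(\varphi_z)\le C/h$.

Truncate $\hat p$ and $\bar p$ to $[1/L,1-1/L]$, and put $\eta=\mathrm{logit}\,p$ and $\hat\eta=\sum_z\mathrm{logit}(\hat p(z))\varphi_z$. Then

$$\hat\eta-\eta=f_0+\sum_z\xi_z\varphi_z,\qquad \xi_z=\mathrm{logit}\,\hat p(z)-\eta(z).$$

Here $f_0$ is the nonrandom interpolation error of $\eta$, and a Taylor expansion on each cube gives $\mathrm{Lip}(f_0)\le Ch^{s-1}$. For a suitable $C_0$ the event $A=\{\max_z|\xi_z|\le C_0\lambda h^s\}$ is overwhelming, and it is determined by $T$. Define

$$K(y\mid t)\ \propto\ I\{y\in G,\ \mathcal My=t\}\ e^{\langle\hat\eta,y\rangle}\prod_j\binom m{y_j}, \tag{A.3}$$

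where $\hat\eta$ is computed from $t$. If the right hand side vanishes identically, the choice is arbitrary.

Let $\bar\xi_z$ be $\mathrm{logit}\,\bar p(z)-\eta(z)$, truncated to $[-C_0\lambda h^s,C_0\lambda h^s]$, and set

$$\Lambda=\tilde U_{f_0}+\sum_z\bar\xi_z\tilde U_{\varphi_z},\qquad F=I\{S\in G\}\,e^{\Lambda-E\Lambda}.$$

On $A\cap\{S\in G\}$ we have $\bar\xi_z=\xi_z$, and by Lemma A.1(i) the difference $\langle\hat\eta-\eta,S\rangle-\Lambda$ is a function of $T$. On $A$ the density of $K(\cdot\mid T)$ with respect to $P_p(\cdot\mid T)$ is therefore $F/E(F\mid T)$. It follows that

$$\|P_p(\cdot\mid T)-K(\cdot\mid T)\|\le\tfrac12E(|F-1|\mid T)+\tfrac12|E(F\mid T)-1|\le E(|F-1|\mid T).$$

This bound also holds if $E(F\mid T)=0$. Hence

$$E_p\|P_p(\cdot\mid T)-K(\cdot\mid T)\|\le P(A^c)+P(S\notin G)+E|e^{\Lambda-E\Lambda}-1|. \tag{A.4}$$

Lemma A.1(ii), McDiarmid's inequality and the bound on $\bar\xi_z$ give

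$$\|\tilde U_{f_0}\|_{\psi_2}\le Cvh^{s-1}\sqrt n,\qquad \|\bar\xi_z\tilde U_{\varphi_z}\|_{\psi_2}\le C\lambda vh^{s-1}\sqrt{nh^d}.$$

The term with index $z$ depends only on responses within distance $Ch$ of $z$. The terms can thus be split into a bounded number of families of independent variables, and

$$\|\Lambda-E\Lambda\|_{\psi_2}\le C\lambda vh^{s-1}\sqrt n\le C\lambda^3\sqrt{\rho_n}\to0.$$

Since $E|e^X-1|\le C\|X\|_{\psi_2}$ whenever $\|X\|_{\psi_2}\le1$, the assertion follows from (A.4). $\square$

### 4.4 Proof of Theorem 2.2(b)

We construct a refinement $T^+$ of $T$ which hides only independent binary choices, and show that their law cannot be recovered.

*Step 1: the prior.* Put

$$h_0=n^{-1/(2s+d)},\qquad h=16\lceil Nh_0\rceil/N\asymp h_0,\qquad k=\lceil N\min(w,h_0)\rceil.$$

Choose $\lfloor1/h\rfloor^d$ disjoint cubes $J$ of side $h$, with centres $c_J$. Let $\psi$ be smooth and supported in $(-\frac12,\frac12)^d$, with $\psi(u)=u_1$ on $[-\frac14,\frac14]^d$. For independent fair variables $\theta_J\in\{0,1\}$ let

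$$\mathrm{logit}\,p_\theta(u)=\frac1d\sum_{a=1}^d\Big(u_a-\frac12\Big)+\kappa h^s\sum_J\theta_J\,\psi\Big(\frac{u-c_J}h\Big).$$

For small $\kappa>0$ all these curves belong to $\mathcal P_s$. The two possible laws of the counts in $J$ have Kullback–Leibler divergence at most $C\kappa^2nh^{2s+d}$, and hence total variation distance at most $C\kappa$.

*Step 2: switches.* For sorting, a *switch* is a pair of sites $j,j+ke_1$. Flipping it exchanges their counts $A_1,A_2$, and we put $\sigma^2=m$. For pooling, a switch consists of four consecutive runs of $k$ doses, with totals $A_0,\dots,A_3$. Flipping it exchanges the two middle runs by translation, and we put $\sigma^2=mk$. In both cases $\sigma k/N\le C$. In the central cube of $J$, where $\psi$ is linear, we place at least $c\,nh^d/\sigma^2$ disjoint switches.

A switch is called *open* if

$$\sigma/2\le|A_1-A_2|\le\sigma. \tag{A.5}$$

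For pooling we require in addition that, both before and after flipping, the cumulative sum diagram over the two middle runs lies above the chord spanning the whole switch. Being open depends only on the counts in the switch and is invariant under flipping.

Flipping an open switch does not change $T$. For sorting this is clear. For pooling, the points of the diagram which move lie above a chord between two unchanged points, so they do not affect the convex minorant.

If $\theta_J=0$, each switch in $J$ is open with probability at least $c$. Indeed, $A_1-A_2$ has mean $O(\sigma)$ and variance of order $\sigma^2$. Thus (A.5) has probability at least $c$, by the Berry–Esseen theorem for large $\sigma$, and by considering the value $\lfloor\sigma\rfloor$ for bounded $\sigma$.

For pooling we have $\sigma\to\infty$. Subtract the expectation of the first count of the switch from all its counts. This does not affect the chord condition, and all partial sums now have expectation $O(\sigma)$. By Kolmogorov's inequality there is a $C_1$ such that, with probability at least $c$, (A.5) holds and all partial sums within each middle run are at most $C_1\sigma$ in modulus. Independently, with probability at least $c$, the new totals satisfy $A_0>4C_1\sigma$ and $A_3<-4C_1\sigma$. In either order of the middle runs, the height above the chord at relative position $u\in[\frac14,\frac34]$ is then at least $(1-u)A_0-uA_3-4C_1\sigma>0$.

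*Step 3: the hidden choices.* Let $T^+$ report all counts, except that for each open switch it reports only the unordered pair of its two states. Then $T$ is a function of $T^+$. Given $T^+$ and $\theta$, the states of the open switches are independent, with log odds

$$\frac kN\Big(\frac1d+\kappa\theta_Jh^{s-1}\Big)|A_2-A_1|.$$

These are bounded, and they differ by at least $c\kappa h^{s-1}\sigma k/N$ between $\theta_J=0$ and $\theta_J=1$.

Write $\mathrm{aff}(P,Q)=\sum_y\sqrt{P(y)Q(y)}$. Let $a_J$ be the affinity of the two conditional laws of the counts in $J$, and let $Q_0,Q_1$ be the two laws of the part of $T^+$ belonging to $J$. By Step 2 there is an event of $Q_0$-probability at least $c_1$ on which a proportion at least $c_1$ of the switches in $J$ is open, where $c_1>0$ does not depend on $\kappa$. Multiplying the affinities of the open switches, we obtain on this event

$$1-a_J\ge c\kappa^2\,(k/Nh)^2.$$

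Fix $\kappa$ so small that $\|Q_0-Q_1\|\le c_1/2$. Let $\theta'$ be a second draw from the posterior given $T^+$, conditionally independent of $\theta$. The cubes are independent and $Q_0Q_1/(Q_0+Q_1)\ge\frac12\min(Q_0,Q_1)$. Therefore

$$\begin{aligned}
\mathcal A&:=E\,\mathrm{aff}\big(P_\theta(\cdot\mid T^+),P_{\theta'}(\cdot\mid T^+)\big)
=\prod_J\Big(1-\sum_t\frac{Q_0(t)Q_1(t)}{Q_0(t)+Q_1(t)}\{1-a_J(t)\}\Big)\\
&\le\exp\big(-ch^{-d}(k/Nh)^2\big)\le\exp\big(-c\min\{\rho_n,h_0^{-d}\}\big).
\end{aligned}\tag{A.6}$$

*Step 4: arbitrary kernels.* Given $K$, put $R_\theta(y)=P_\theta(T=\mathcal My)K(y\mid\mathcal My)$. Its conditional law $K^+$ given $T^+$ does not depend on $\theta$. Let $g_\theta=\mathrm{aff}(P_\theta(\cdot\mid T^+),K^+(\cdot\mid T^+))$. The Cauchy–Schwarz inequality gives

$$\mathrm{aff}(P_\theta,R_\theta)=\sum_t\sqrt{P_\theta(T^+=t)R_\theta(T^+=t)}\;g_\theta(t)\le(E_\theta g_\theta)^{1/2},$$

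and a second application gives

$$\{E(g_\theta\mid T^+)\}^2\le\sum_y\Big\{E\big(\sqrt{P_\theta(y\mid T^+)}\,\big|\,T^+\big)\Big\}^2.$$

The last sum has expectation $\mathcal A$. Since $\|P-Q\|\ge1-\mathrm{aff}(P,Q)$, averaging over the prior yields

$$E\|P_\theta(\cdot\mid T)-K(\cdot\mid T)\|=E\|P_\theta-R_\theta\|\ge1-\mathcal A^{1/4}. \tag{A.7}$$

Together with (A.6) this proves part (b). The thresholds follow by inserting $w$ into (2.3). $\square$

### 4.5 Proof of Corollary 2.3

Let $\bar P$ be the marginal law of $S$. By Bayes' formula,

$$E\|\Pi(\cdot\mid S)-\Pi(\cdot\mid T)\|=E\|P_p(\cdot\mid T)-\bar P(\cdot\mid T)\|.$$

The law $\bar P(\cdot\mid T)$ is the posterior mean of $P_p(\cdot\mid T)$, so the right hand side is at most $2\mathcal I_n$. The second claim in (a) follows from (A.7) with $K=\bar P(\cdot\mid T)$.

For (b), draw the $S^b$ independently from (A.3). If $S$ is replaced by a further such draw, the $B+1$ data sets are exchangeable. The replacement changes their joint law by at most the left hand side of (A.4). $\square$

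### 4.6 Proof of Theorems 3.1 and 3.2: attainable exponents

Let $\varepsilon>0$ be small. For estimation apply Lemma 2.1 with $h=n^\varepsilon\max(w,n^{-1/(2s+1)})$, and put

$$\widehat{\mathrm{ED}}_\alpha=\frac1n\sum_{i=1}^nI\{\hat p(i/n)\le\alpha\}.$$

The error is at most $L\max_i|\hat p(i/n)-p(i/n)|+1/n$ for all $\alpha$, and hence at most $Ch^s$ on an overwhelming event. As $\varepsilon$ is arbitrary, the exponents in Theorem 3.1 are attained.

For testing take $h\asymp n^\varepsilon\max(w,n^{-2/(4s+1)})$ with $1/h\in\mathbb N$. For $z\in\{h,2h,\dots,1\}$ let $z'=z+5h$ if $z\le\frac12$, and $z'=z-5h$ otherwise. Define

$$V_z=\frac1m\{\langle W_z,T\rangle+E_{p_0}U_{W_z}\}-\sum_jW_z(x_j)p_0(x_j),\qquad\Gamma=h\sum_zV_zV_{z'}.$$

By Lemma A.1(i) we may replace $\langle W_z,T\rangle$ by $\langle W_z,S\rangle-U_{W_z}(S)$. After this replacement $V_z$ depends only on responses within distance $2h$ of $z$. It is independent of $V_{z'}$, has variance at most $C/(nh)$, and has mean zero under $H_0$.

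Now let $f=p-p_0$ satisfy $\|f\|_2\ge n^\varepsilon h^s$. We have $\|f'\|_2\le C\|f\|_2^{1-1/s}$. This is trivial for $s=1$. For $s>1$ it follows by Taylor approximation on intervals of length of order $\|f\|_2^{1/s}$ and Markov's inequality for polynomials. With $o_z=\int_{|x-z|\le7h}|f'(x)|\,dx$ we obtain

$$h\sum_zo_z^2\le Ch^2\|f'\|_2^2=o(\|f\|_2^2),\qquad h\sum_zf(z)^2=(1+o(1))\|f\|_2^2.$$

By (A.1), both $EV_z$ and $EV_{z'}$ differ from $f(z)$ by at most $Co_z+C(v/h)|f(z)|$. Hence $E\Gamma=(1+o(1))\|f\|_2^2$, uniformly over these alternatives.

Each summand of $\Gamma$ is independent of all but a bounded number of the others. Under both hypotheses, therefore,

$$\mathrm{Var}\,\Gamma\le C\Big(\frac1{n^2h}+\frac{\|f\|_2^2}n\Big)\le C\big(h^{4s}+h^{2s}\|f\|_2^2\big).$$

By Chebyshev's inequality the test which rejects for $\Gamma>n^{2\varepsilon}h^{2s}/2$ has vanishing error probabilities. This proves all lower bounds on $\beta_{\rm test}(T)$. For the full data with $m=1$ the same argument applies with $T=S$, $U=0$ and $h\asymp n^{-2/(4s+1)}$. $\square$

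### 4.7 Proof of Theorems 3.1 and 3.2: impossibility

In this subsection $\psi\ne0$ is smooth, supported in $(0,1)$, and satisfies $\psi(1-u)=-\psi(u)$. The constant $\kappa>0$ is so small that all curves below belong to $\mathcal P_s$.

*Full data.* A single bump of width $\ell=n^{-1/(2s+1)}$ and height $\kappa\ell^s$ changes the law of $S$ by at most $C\kappa$ in total variation, and it changes some effective dose by at least $c\ell^s$. Thus $\beta_{\rm est}(S)\le s/(2s+1)$.

For testing we use Ingster's construction. Given $\ell\to0$, divide $[0,1]$ into cells $(a_i,a_i+k/N]$ with $k=\lceil N\ell\rceil$, leaving a shorter remainder at the right end. With independent fair signs $\theta_i$ put

$$p_\theta(x)=p_0(x)+\kappa\ell^s\sum_i\theta_i\,\psi\big(N(x-a_i)/k\big). \tag{A.8}$$

Then $\|p_\theta-p_0\|_2\asymp\ell^s$. If $k=1$, the perturbation vanishes at all doses and cannot be detected. Otherwise a cell contains $\nu=mk\asymp n\ell$ subjects.

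Write $H^2=1-\mathrm{aff}$. Suppose that $n\ell^{2s+1}\to0$. In one cell the $\chi^2$-divergence of the mixture from the null law, and hence $H^2$, is at most

$$\cosh(Cn\ell^{2s+1})-1\le Cn^2\ell^{4s+2}. \tag{A.9}$$

Summing over the cells with $\ell=n^{-2/(4s+1)-\varepsilon}$ gives $\beta_{\rm test}(S)\le2s/(4s+1)$.

*Sorting.* We match moments, a device also used for unlabelled data by Rigollet and Weed (2019). Fix $\varepsilon>0$ and an integer $R>1/\varepsilon$, and let $\ell=\lceil Nwn^{-\varepsilon}\rceil/N$. Divide $[0,1]$ into intervals $(a,a+R\ell]$, leaving the remainder unperturbed. For $x\in(a,a+\ell]$ the numbers

$$\zeta_i(x)=\{p_0(x+i\ell)-p_0(x)\}/\ell,\qquad i=0,\dots,R-1,$$

are bounded, uniformly separated, and have bounded derivatives in $x$. For small $t$ the polynomial $\prod_i(z-\zeta_i(x))-t$ has real roots

$$z_i(x,t)=\zeta_i(x)+t\,g_i(x,t).$$

By the implicit function theorem the $g_i$ have bounded derivatives, and $|g_i|\ge c$. Define

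$$p_1(x+i\ell)=p_0(x)+\ell\,z_i\big(x,\ \kappa\ell^{s-1}\psi((x-a)/\ell)\big).$$

Then $p_1-p_0$ is a sum of smooth bumps of width $\ell$ and height of order $\kappa\ell^s$. Hence $p_1\in\mathcal P_s$ and $\|p_1-p_0\|_2\ge c\ell^s$, and some effective dose differs by at least $c\ell^s$.

If $\ell=1/N$, the two curves agree at all doses. Otherwise $\ell\sqrt m\le2n^{-\varepsilon}$, and the perturbed doses split into tuples $\{x+i\ell:0\le i<R\}$. The law of the sorted counts of one tuple is a symmetric function of $(z_0,\dots,z_{R-1})$. Its Taylor polynomial of degree $R-1$ at zero depends only on the first $R-1$ elementary symmetric polynomials of the $z_i$, and these do not depend on $t$.

The $k$th derivative in $q$ of the $Bin(m,q)$ probabilities, divided by these probabilities, has second moment $k!^2\binom mk\{q(1-q)\}^{-k}$. The derivative therefore has $\ell_1$-norm at most $Cm^{k/2}$, and the Taylor remainder has $\ell_1$-norm at most $C(\ell\sqrt m)^R$. Since $T$ is a function of the sorted tuples and the unperturbed counts, its laws under $p_0$ and $p_1$ differ by at most $CNn^{-\varepsilon R}\to0$. Both exponents are thus at most $s\mu/2$.

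*Pooling.* Let $1\le s<5/4$, and use (A.8) with

$$\ell=n^{-7/(12s+6)-\varepsilon}.$$

For small $\varepsilon$ we have $\ell\ge w^2$, and $\ell/w\to0$ polynomially. We may assume $k>1$. The idea is that $T$ depends on the interior of only a few cells.

Let $Z_i$ be the total count of cell $i$. By the antisymmetry of $\psi$, its mean is the same under $p_0$ and all $p_\theta$. Put

$$X_i=(Z_i-EZ_i)/\sqrt\nu,\qquad\gamma=\lambda^2\sqrt{\ell/w},\qquad u_0=\lfloor w/\ell\rfloor.$$

We call cell $i$ *exposed* if it lies within distance $\lambda w$ of 0 or 1, or if

$$\sum_{l=1}^uX_{i+l}\ge-\lambda^2-u\gamma\quad\text{and}\quad\sum_{l=1}^uX_{i-l}\le\lambda^2+u\gamma\qquad\text{for all }u\le u_0. \tag{A.10}$$

This event is determined by the totals of the other cells.

We first show that, on an overwhelming event, no vertex of the convex minorant lies in an unexposed cell. By Hoeffding's inequality we may assume that every run of $g$ doses has a centred total of modulus at most $\lambda\sqrt{mg}$. Let $j$ be a vertex in a cell $i$ away from the boundary. Every average of the rates over a run starting at $j+1$ is at least the average over the $\lceil Nw\rceil$ doses ending at $j$, and thus at least $p(x_j)-C\lambda w$. For the run ending with cell $i+u$, $u\le u_0$, this gives

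$$\sum_{l=1}^uX_{i+l}\ge-\lambda-C\lambda(u+1)w\sqrt\nu.$$

Since $w\sqrt\nu\asymp\sqrt{\ell/w}$, the first inequality in (A.10) follows. The second follows by symmetry.

Let $\mathcal O$ consist of all totals and of the counts in the exposed cells and in the remainder. The convex minorant is determined by any part of the diagram which contains its vertices. On an overwhelming event $T$ therefore equals a fixed function of $\mathcal O$.

Next we bound the probability of (A.10) under $p_0$. Let $V_u=\lambda^2+\sum_{l\le u}(X_{i+l}+\gamma)$ and $\vartheta=C_2\gamma$. The $X_l$ are uniformly sub-Gaussian, with variances bounded below. For large $C_2$ this gives $Ee^{-\vartheta(X_l+\gamma)}\ge1+c\vartheta^2$. Let $\tau$ be the minimum of $u_0$ and the exit time of $V$ from $[0,1/\vartheta]$. Optional stopping yields

$$e^{-\vartheta\lambda^2}+c\vartheta^2E\tau\ \le\ Ee^{-\vartheta V_\tau}\ \le\ Ee^{\vartheta\max_l|X_l|}-(1-e^{-1})P(V_\tau>1/\vartheta).$$

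We have $Ee^{\vartheta\max_l|X_l|}\le1+C\vartheta\lambda$ and $\vartheta^2u_0\ge1$. Consequently

$$P\Big(\min_{u\le u_0}V_u\ge0\Big)\le P(V_\tau>1/\vartheta)+\frac{E\tau}{u_0}\le C\vartheta\lambda^2\le C\lambda^4\sqrt{\ell/w}.$$

The two conditions in (A.10) are independent. The expected number of exposed cells is therefore at most $C\lambda^8/w+C\lambda w/\ell\le C\lambda^8/w$.

Finally we use a theorem of Ehm (1991): a sum of $\nu$ independent Bernoulli variables with means $q_l$ and average mean $\bar q$ has total variation distance at most

$$\frac{\sum_l(q_l-\bar q)^2}{(\nu+1)\bar q(1-\bar q)}$$

from $Bin(\nu,\bar q)$. The laws of $Z_i$ under $p_\theta$ and $p_0$ thus differ by at most $C\ell^2$. Modify each $P_\theta$ by giving the totals their null law, while keeping the conditional law of the counts given the totals. This changes $P_\theta$ by at most $C\ell\to0$.

Under the modified mixture the cells are conditionally independent given the totals. Let $H_i^2(Z_i)$ be the squared Hellinger distance between the conditional laws of cell $i$ under this mixture and under $p_0$. The laws of the totals agree, so (A.9) and the triangle inequality give

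$$EH_i^2(Z_i)\le C(n^2\ell^{4s+2}+\ell^2).$$

Exposure of cell $i$ is independent of $Z_i$. The squared Hellinger distance between the two laws of $\mathcal O$ is therefore at most

$$\sum_iP(\text{cell }i\text{ is exposed})\,EH_i^2(Z_i)\le C\lambda^8n^{1/3}\big(n^2\ell^{4s+2}+\ell^2\big)\to0.$$

Hence no test based on $T$ distinguishes $p_0$ from the mixture (A.8). Letting $\varepsilon\to0$ gives $\beta_{\rm test}(T)\le7s/(12s+6)$. $\square$

## References

D. Anevski, A.-L. Fougères (2019). Limit properties of the monotone rearrangement for density and regression function estimation. Bernoulli 25, 549-583.

R.F. Barber, L. Janson (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. Ann. Statist. 50, 2514-2544.

R.E. Barlow, D.J. Bartholomew, J.M. Bremner, H.D. Brunk (1972). Statistical Inference under Order Restrictions. Wiley, London.

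V. Chernozhukov, I. Fernández-Val, A. Galichon (2009). Improving point and interval estimators of monotone functions by rearrangement. Biometrika 96, 559-575.

H. Dette, M. Kroll, S. Volgushev (2026). Limiting properties of monotone rearrangements of estimators when the truth is flat. arXiv:2608.25811.

H. Dette, N. Neumeyer, K.F. Pilz (2005). A note on nonparametric estimation of the effective dose in quantal bioassay. J. Amer. Statist. Assoc. 100, 503-510.

H. Dette, R. Scheder (2006). Strictly monotone and smooth nonparametric regression for two or more variables. Canad. J. Statist. 34, 535-561.

C. Durot, D. Mukherjee (2024). Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306.

C. Durot, A.-S. Tocquet (2001). Goodness of fit test for isotonic regression. ESAIM Probab. Statist. 5, 119-140.

C. Durot, A.-S. Tocquet (2003). On the distance between the empirical process and its concave majorant in a monotone regression framework. Ann. Inst. H. Poincaré Probab. Statist. 39, 217-240.

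W. Ehm (1991). Binomial approximation to the Poisson binomial distribution. Statist. Probab. Lett. 11, 7-16.

P. Groeneboom, G. Jongbloed, B.I. Witte (2010). Maximum smoothed likelihood estimation and smoothed maximum likelihood estimation in the current status model. Ann. Statist. 38, 352-387.

Yu.I. Ingster, I.A. Suslina (2003). Nonparametric Goodness-of-Fit Testing under Gaussian Models. Springer, New York.

J. Kiefer, J. Wolfowitz (1976). Asymptotically minimax estimation of concave and convex distribution functions. Z. Wahrsch. Verw. Gebiete 34, 73-85.

A.Y.C. Kuk (1995). Asymptotically unbiased estimation in generalized linear models with random effects. J. Roy. Statist. Soc. Ser. B 57, 395-407.

L. Le Cam (1956). On the asymptotic theory of estimation and testing hypotheses. Proc. Third Berkeley Symp. Math. Statist. Probab. 1, 129-156.

L. Le Cam (1974). On the information contained in additional observations. Ann. Statist. 2, 630-649.

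E. Mammen (1991). Estimating a smooth monotone regression function. Ann. Statist. 19, 724-740.

C. McDiarmid (1989). On the method of bounded differences. In: Surveys in Combinatorics, 148-188. Cambridge University Press.

P. Rigollet, J. Weed (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. Inf. Inference 8, 691-717.

R. Vershynin (2018). High-Dimensional Probability. Cambridge University Press.

W. Zhu, R.F. Barber (2023). Approximate co-sufficient sampling with regularization. arXiv:2309.08063.
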